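# A Computational Efficiency Bound for Heritability Estimation from Matrix–Vector Products under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many heritability estimators for large genetic studies access the genotype matrix only through matrix–vector products. We determine exactly how accurate such estimators can be in the fixed effects linear model with i.i.d. Gaussian design and noise. We assume that $p/n\to\delta$ and that the empirical distribution of the effects is close to a law with finite fourth moment. For algorithms using $k_n$ adaptively chosen products, with $k_n\to\infty$ and $k_n=o(n)$, the local minimax mean squared error is asymptotic to
$$\frac{2(\delta-h^4)(1-R^2)^2+4h^2(1-h^2)(1-R^2)}{n}.$$
Here $h^2$ is the heritability and $R^2$ is the out-of-sample accuracy of Bayes approximate message passing. The lower bound is unconditional and permits unlimited computation between products. We then show that this bound is computational rather than statistical. For suitable sparse effects, an estimator based on exhaustive search has smaller error. The supremum of the ratio between the restricted and unrestricted risks, over effect distributions and $\delta$, is exactly $(1-h^2)^{-2}$.

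## 1 Introduction

Heritability is the fraction of the variance of a trait that additive genetic effects account for. It limits the accuracy of polygenic prediction and underlies comparisons between family studies and genome-wide association studies. Estimating it precisely is difficult, because markers often outnumber individuals and the effects may be sparse or dense.

Existing methods form two groups. Random effects methods, such as GCTA (Yang et al., 2011), fit a Gaussian model for the effects. Fixed effects methods regard the effects as deterministic and the design as random. They include moment estimators (Dicker, 2014), EigenPrism (Janson et al., 2017) and Lasso-based estimators (Bayati et al., 2013).

Song, Lin and Sur (2024) proposed HEDE, a fixed effects method that corrects the squared norm of an ensemble of debiased estimators. They proved consistency, and found in simulations that a more accurate debiased estimator gives a more accurate heritability estimate. This raises two questions. How small can the error be made by methods that scale to large data? Would unlimited computation do better?

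Minimax rates cannot answer these questions. In the proportional regime the rate is $n^{-1/2}$ (Verzelen and Gassiat, 2018), and Dicker's estimator achieves it from the single product $X^\top y$. Everything therefore depends on the constant. Efficiency results such as those of Lee and Deb (2026) concern $p=o(n)$ and impose no computational constraint. Known barriers for convex estimators (Celentano and Montanari, 2022) and for a fixed number of first-order iterations (Celentano et al., 2020; Montanari and Wu, 2024) bound the limiting error in the effect vector. For heritability the limiting error is zero.

We answer both questions for i.i.d. Gaussian designs and Gaussian noise, measuring computation by the number of products with $X$ or $X^\top$. This is the main operation in BOLT-REML (Loh et al., 2015) and in randomized moment estimation (Wu and Sankararaman, 2018). It also covers HEDE and larger ensembles, when their fits are computed by gradient iterations and their traces by random probes.

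Our first result is an efficiency bound of Cramér–Rao type for all algorithms that use $o(n)$ products. It depends on the effect distribution only through the heritability and the accuracy of one predictor. It is sharp when the effect distribution has a finite fourth moment.

Our second result shows that unrestricted estimators can beat this bound, and identifies the largest possible gain as $(1-h^2)^{-2}$. This factor is about 10 at $h^2=0.68$, and it is unbounded as $h^2\to1$. To our knowledge, neither a computational efficiency bound nor a computational gap was previously known for this problem.

Section 2 describes the model. Section 3 constructs the estimators, Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Problem Setup

We observe
$$y=X\beta+\epsilon,\qquad X_{ij}\overset{iid}{\sim}N(0,1/n),\qquad \epsilon\sim N(0,\sigma_n^2I_n),\tag{1}$$
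where $X\in\mathbb R^{n\times p}$ and $\epsilon$ are independent, $\beta$ is deterministic, and $p/n\to\delta\in(0,\infty)$. For vectors of either length, write $\langle a,b\rangle=a^\top b/n$. The genetic variance, phenotypic variance and heritability are
$$s_n=\langle\beta,\beta\rangle,\qquad v_n=s_n+\sigma_n^2,\qquad h_n^2=s_n/v_n .$$

An algorithm in the class $\mathcal A(k)$ receives $y$ and a random seed, and then makes $k$ queries. Each query is a vector $q\in\mathbb R^p$ or $u\in\mathbb R^n$, chosen as a measurable function of the past. The answer is $Xq$ or $X^\top u$. The output is any measurable function of this transcript. We write $\mathcal A(\infty)$ for the class of all estimators, which equals $\mathcal A(n)$.

We measure risk near a given genetic architecture. Fix $\sigma^2>0$ and a law $\pi$ with finite second moment, and put
$$s=\delta\int x^2\,d\pi,\qquad v=s+\sigma^2,\qquad h^2=s/v .$$
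Let $\pi_\beta$ be the empirical law of the entries of $\beta$, and let $W_2$ be the Wasserstein distance. For $0<\nu<\sigma^2$, define
$$\Theta_n(\nu)=\{(\beta,\sigma_n^2):\ W_2(\pi_\beta,\pi)\le\nu,\ |\sigma_n^2-\sigma^2|\le\nu\}.$$
The upper local minimax risk is
$$\overline{\mathcal R}(k_n)=\lim_{\nu\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\hat h^2\in\mathcal A(k_n)}\ \sup_{\Theta_n(\nu)}\ n\,E(\hat h^2-h_n^2)^2 .$$
We define $\underline{\mathcal R}(k_n)$ in the same way with $\liminf$. Estimators may depend on the reference point $(\pi,\sigma^2)$.

## 3 Methodology

### 3.1 Debiasing by Message Passing

Let $B\sim\pi$ and $Z=B+\xi$, with $\xi\sim N(0,T)$ independent of $B$. Write $\pi_T(\cdot\mid z)$ for the law of $B$ given $Z=z$, and $\eta_T(z)$ for its mean. Define
$$\Phi(T)=\sigma^2+\delta E\{B-\eta_T(Z)\}^2,\qquad T_0=v,\qquad T_{t+1}=\Phi(T_t).$$
The sequence $T_t$ decreases to the largest fixed point $T_*\in[\sigma^2,v]$ of $\Phi$.

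Approximate message passing (AMP; Donoho et al., 2009) starts from $m^0=0$ and $b_0=0$, and computes
$$\begin{aligned} r^t&=y-Xm^t+b_tr^{t-1}, & z^t&=m^t+X^\top r^t,\\ m^{t+1}&=\eta_{(t)}(z^t), & b_{t+1}&=n^{-1}\textstyle\sum_j\eta_{(t)}'(z_j^t).\end{aligned}\tag{2}$$
Bayes AMP uses $\eta_{(t)}=\eta_{T_t}$. Then $z^t$ is a debiased estimator with noise variance $T_t$ per coordinate, and $m^t$ has prediction error $T_t$. Its limiting accuracy is $R^2=1-T_*/v$.

To ensure bounded derivatives, we may keep the value $\eta_{T_t}(0)$ and multiply $\eta_{T_t}'$ by a smooth, compactly supported cutoff that equals one on a large interval.

### 3.2 A Heritability Estimator from Few Products

After $t$ iterations, set
$$\hat s=\langle z^t,z^t\rangle-\frac pn\langle r^t,r^t\rangle,\qquad \hat v=\langle y,y\rangle+\langle m^t,m^t\rangle-\langle y-r^t,y-r^t\rangle.\tag{3}$$
The estimator is $\hat s/\hat v$ clipped to $[0,1]$, with value zero if $\hat v\le0$.

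The numerator has the form used by HEDE. The denominator corrects the sample variance by the difference between the population variance and the sample variance of the predictions.

### 3.3 An Estimator Based on Exhaustive Search

Suppose that the reference architecture has $j$ effects equal to $A$, and that the others vanish. Split the sample into $K$ equal folds. For folds $a\neq b$, run best subset selection of size $j$ on the remaining folds. Let $\hat\beta^{ab}$ equal $A$ on the selected set and zero elsewhere. Define
$$\check s=\frac1{K(K-1)}\sum_{a\ne b}\Big\langle\hat\beta^{ab}+KX_a^\top(y_a-X_a\hat\beta^{ab}),\ \hat\beta^{ab}+KX_b^\top(y_b-X_b\hat\beta^{ab})\Big\rangle.\tag{4}$$
We estimate heritability by $\check s/\langle y,y\rangle$, clipped to $[0,1]$. This is a cross-fitted estimator in the spirit of Newey and Robins (2018).

## 4 Theoretical Properties

Both theorems concern model (1) and involve the function
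$$V(T)=2(\delta-h^4)(T/v)^2+4h^2(1-h^2)(T/v).$$

**Theorem 4.1 (Computational efficiency bound).**

(i) *If $\pi$ has a finite second moment and $k_n=o(n)$, then $\underline{\mathcal R}(k_n)\ge V(T_*)$.*

(ii) *If $\pi$ has a finite fourth moment and $k_n\to\infty$, then $\overline{\mathcal R}(k_n)\le V(T_*)$.*

Part (ii) is achieved by (3) as the cutoff and $t$ grow. In the borderline case $\Phi'(T_*)=1$, we first discard an arbitrarily small fraction of the sample.

The risk is thus the same for every budget $1\ll k_n\ll n$. A diagonal argument applied to (i) shows that improving it by any constant factor requires $\Omega(n)$ products. That is the order needed to read all of $X$. The next theorem shows that an improvement can exist.

**Theorem 4.2 (Size of the gap).**

(i) *For every $\pi$ with finite second moment, $\underline{\mathcal R}(\infty)\ge V(\sigma^2)\ge(1-h^2)^2V(T_*)$.*

(ii) *Fix $h^2\in(0,1)$, $\sigma^2=1-h^2$ and $c\in\big(h^2,\log\frac1{1-h^2}\big)$. Put $\varkappa=c/(2\log\delta)$. Let $\pi$ give mass $\varkappa/\delta$ to $A=\sqrt{h^2/\varkappa}$ and the remaining mass to zero. Then, as $\delta\to\infty$,*
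$$\frac{V(T_*)}{2\delta}\to1,\qquad \frac{\overline{\mathcal R}(\infty)}{2\delta}\to(1-h^2)^2.$$

Combining the two theorems gives the following conclusion.

**Corollary 4.3.** *Let $k_n\to\infty$ and $k_n=o(n)$. Consider all $(\pi,\sigma^2,\delta)$ with heritability $h^2\in(0,1)$ such that $\pi$ has a finite fourth moment. Over this set,*
$$\sup\frac{\overline{\mathcal R}(k_n)}{\overline{\mathcal R}(\infty)}=\frac1{(1-h^2)^2}.$$

The main difficulty is Theorem 4.1(i). It is not enough to show that the transcript contains only $o(n)$ bits about $\beta$ beyond what AMP finds, since $O(\log n)$ bits could reveal $h_n^2$ to very high accuracy.

We instead use the exact likelihood of the transcript. We perturb the effects by rescaling them and adding a small polygenic background, while changing the noise variance. We then apply a van Trees inequality along a vector field that depends on the transcript and is built from a linearization of AMP. The information along this field is a quantity of order $n$, so a law of large numbers evaluates it.

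Several ingredients come from earlier work. Weighted van Trees inequalities go back to Bobrovsky et al. (1987) and Gill and Levit (1995). Conditioning on matrix–vector queries follows Simchowitz et al. (2018) and Braverman et al. (2020). The reduction to Gaussian observations in Section C is related to the argument of Montanari and Wu (2024) for a fixed number of steps.

Our upper bound uses second-order Stein identities as in Bellec and Zhang (2021), and differentiates an iteration as in Bellec and Tan (2024). The interval for $c$ in Theorem 4.2 is the known gap between optimal and AMP recovery of sparse signals (Reeves et al., 2019).

## 5 Discussion

For algorithms with a sublinear budget of products, the attainable precision of a heritability estimate is an explicit function of polygenic prediction accuracy. The optimal numerator retains the form used by HEDE.

Theorem 4.1 is not a lower bound against all polynomial-time algorithms. For example, one sweep of coordinate descent counts as $p$ queries. Some restriction on the design is also necessary, because in exact arithmetic a single product reveals a matrix with entries in $\{0,1,2\}$. An analogue for discrete genotypes would need noisy or finite-precision answers.

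We determine the unrestricted risk only in the limit of Theorem 4.2(ii), and otherwise bound it. Our estimators are tuned to the reference point, and we do not study adaptation or finite-sample performance.

## References

- Bayati, M., Erdogdu, M. and Montanari, A. (2013). Estimating LASSO risk and noise level. *NeurIPS*.
- Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57.
- Bellec, P. and Tan, K. (2024). Uncertainty quantification for iterative algorithms in linear models with application to early stopping. arXiv:2404.17856.
- Bellec, P. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.
- Berthier, R., Montanari, A. and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference* 9.
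- Bobrovsky, B., Mayer-Wolf, E. and Zakai, M. (1987). Some classes of global Cramér–Rao bounds. *Ann. Statist.* 15.
- Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.
- Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50.
- Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. *COLT*.
- Chen, L., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.
- Dicker, L. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.
- Donoho, D., Maleki, A. and Montanari, A. (2009). Message-passing algorithms for compressed sensing. *PNAS* 106.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli* 1.
- Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57.
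- Janson, L., Barber, R. and Candès, E. (2017). EigenPrism. *J. R. Stat. Soc. B* 79.
- Lee, S. and Deb, N. (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.
- Loh, P.-R. et al. (2015). Contrasting genetic architectures of schizophrenia and other complex diseases using fast variance-components analysis. *Nat. Genet.* 47.
- Mingo, J. and Speicher, R. (2017). *Free Probability and Random Matrices*. Springer.
- Montanari, A. and Wu, Y. (2024). Statistically optimal first-order algorithms: a proof via orthogonalization. *Inf. Inference* 13.
- Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Nualart, D. (2006). *The Malliavin Calculus and Related Topics*. Springer.
- Reeves, G., Xu, J. and Zadik, I. (2019). All-or-nothing phenomena: from single-letter to high dimensions. *CAMSAP*.
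- Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Song, Y., Lin, X. and Sur, P. (2024). HEDE: heritability estimation in high dimensions by ensembling debiased estimators. arXiv:2406.11184.
- Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.
- Wu, Y. and Sankararaman, S. (2018). A scalable estimator of SNP heritability for biobank-scale data. *Bioinformatics* 34.
- Wu, Y. and Verdú, S. (2012). Functional properties of minimum mean-square error and mutual information. *IEEE Trans. Inf. Theory* 58.
- Yang, J., Lee, S. H., Goddard, M. and Visscher, P. (2011). GCTA: a tool for genome-wide complex trait analysis. *Am. J. Hum. Genet.* 88.

---

# Supplementary Materials

## A Proof Notations and Conventions

Scalar functions and products of vectors act coordinatewise. We write $P_{\mathcal S}$ for the projection onto a subspace $\mathcal S$, and $\tau(\cdot)=n^{-1}\operatorname{tr}(\cdot)$. A random variable is $O_*(a_n)$ if each of its $L^q$ norms, $q<\infty$, is $O(a_n)$. For example, $\|X\|_{\rm op}=O_*(1)$.

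The function $\Phi$ is smooth, with $\Phi'(T)=\delta E\eta_T'(Z)^2$ (Guo et al., 2011). It is continuous in $\pi$ with respect to $W_2$ (Wu and Verdú, 2012). By monotonicity, this continuity is locally uniform in $T$. Also, $T\eta_T'(z)$ is the variance of $\pi_T(\cdot\mid z)$.

In Sections B–D we abbreviate
$$T=T_*,\quad \eta=\eta_T,\quad \lambda=h^2,\quad b=\delta E\eta'(Z),\quad \kappa=\Phi'(T),\quad H=B-\eta(Z).$$
Since $T$ is the largest fixed point, $\kappa\le1$. We repeatedly use
$$E[H\mid Z]=0,\qquad \delta EH^2=bT,\qquad \sigma^2=(1-b)T,\tag{5}$$
$$V(T)=\frac{T^2J}{v^2},\qquad J:=\frac{4\{(1-\lambda)^2s+\lambda^2\sigma^2\}}T+2(\delta-\lambda^2).\tag{6}$$

Iteration (2) is an instance of Lemma F.1, with inputs $\beta-m^i$ and $r^i$, and outputs $r^i-\epsilon$ and $z^i-\beta$. Denote the scalar limits of $z^i$ and $r^i$ by $Z^i=B+\xi^i$ and $\mathsf r^i$. For the Bayes denoisers, the covariance recursion gives
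$$E\xi^i\xi^t=E\,\mathsf r^i\mathsf r^t=T_t\qquad(i\le t).\tag{7}$$
Indeed, (7) at time $t$ makes $Z^t$ sufficient for $B$ among $Z^0,\dots,Z^t$. Orthogonality of conditional expectations then gives (7) at time $t+1$.

## B Proof of Theorem 4.1(i)

### B.1 Reduction to a Regular Prior

Call $\pi$ *regular* if its density is the standard normal density times a smooth positive function $\varrho$ that is constant outside a compact set. Regular laws are $W_2$-dense: mix a smooth compactly supported density with a small multiple of the normal density.

Given a small $\varepsilon>0$, choose a regular law within $\varepsilon$ of $\pi$ that changes $\Phi$ by at most $\varepsilon$ on $[\sigma^2,v+1]$. By Sard's theorem, we can then increase $\sigma^2$ by an amount in $[\varepsilon,2\varepsilon]$ so that no fixed point has slope one.

The new map lies between $\Phi$ and $\Phi+3\varepsilon$, so its largest fixed point tends to $T_*$ as $\varepsilon\to0$. For small $\varepsilon$, any fixed $\Theta_n(\nu)$ contains a neighborhood of the new reference point. **We may therefore assume that $\pi$ is regular and $\kappa<1$.**

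The density of $\pi_T(\cdot\mid z)$ is now proportional to $\varrho$ times the $N(x_z,\varsigma)$ density, where $x_z=z/(1+T)$ and $\varsigma=T/(1+T)$. It lies within constant factors of this normal density. Hence the centered posteriors are uniformly sub-Gaussian, and
$$|\eta(z)-x_z|\le C,\qquad C^{-1}\le\eta'\le C,\qquad|\eta''|\le C.$$
Derivatives of posterior expectations are posterior covariances. Thus, for 1-Lipschitz $\phi$ and $T'$ near $T$,
$$\Big|\int\phi\,d\pi_T(\cdot\mid z)-\int\phi\,d\pi_{T'}(\cdot\mid z')\Big|\le C|z-z'|+C|T-T'|(1+|z|).\tag{8}$$

Let $\psi$ be the derivative of the log density of $\pi$. The Stein operator of $\pi_T(\cdot\mid z)$ is
$$\mathcal LK(x)=K'(x)+K(x)\{\psi(x)+(z-x)/T\}.$$
We need a function $\Gamma(x,z)$ satisfying $\mathcal L\Gamma=\eta(z)-x$. Take $\Gamma=\varsigma+f/\varrho$, where
$$f'-(x-x_z)f/\varsigma=\{\eta(z)-x_z\}\varrho-\varsigma\varrho'.$$
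The right side is uniformly bounded and has mean zero under $N(x_z,\varsigma)$. The standard solution of this Gaussian Stein equation has $f$ and $f'$ bounded (Chen et al., 2011, Lemma 2.4).

So $\Gamma$ and $\partial_x\Gamma$ are bounded and jointly continuous. Integration by parts gives
$$E[\Gamma(B,Z)\mid Z]=T\eta'(Z),\qquad E[T\psi(B)\mid Z]=\eta(Z)-Z.\tag{9}$$

We now define the prior. Put
$$\gamma(x)=2(1-\lambda)x-T\psi(x),\qquad g=-\gamma'-\gamma\psi,\qquad \alpha=-2T\{\delta+\lambda(1-2b)\}.$$
Then $Eg(B)=0$ and $g''$ is bounded.

Let $n^{1/4}\theta$ have a fixed density that is the square of a smooth compactly supported function. Given $\theta$, set $\sigma_n^2=\sigma^2+\alpha\theta$, and draw the $\beta_j$ independently from $e^{\theta g-\Lambda(\theta)}d\pi$, where $\Lambda$ is the normalizing function. Let $P$ denote the joint law of the parameters and the data.

Every $W_2$-neighborhood of $\pi$ contains a neighborhood defined by the integrals of $x^2$ and of finitely many bounded continuous functions. By Bernstein's inequality, the parameters therefore leave $\Theta_n(\nu)$ with exponentially small probability. Estimators may be clipped to $[0,1]$, so it suffices to prove
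$$\liminf_n\ nE_P(\hat h^2-h_n^2)^2\ge V(T).\tag{10}$$

### B.2 The Likelihood of a Transcript

We may give the algorithm extra products and orthonormalize its queries. Let $\mathcal V\subset\mathbb R^p$ and $\mathcal U\subset\mathbb R^n$ be the spans of the queries made so far. We may assume that the algorithm proceeds in $k=o(n)$ steps of the following kinds.

- *Step 0:* observe $y$, and then $X^\top u$ for $u=y/\|y\|$.
- *Right step:* choose a unit vector $q\perp\mathcal V$. Observe $Xq$, and then $X^\top u$ for the unit vector $u$ along $P_{\mathcal U}^\perp Xq$.
- *Left step:* choose a unit vector $u\perp\mathcal U$ and observe $X^\top u$.

After every step, $y\in\mathcal U$ and $X\mathcal V\subset\mathcal U$. Put
$$d=\dim\mathcal U,\qquad e=P_{\mathcal V}^\perp\beta,\qquad \mathsf T=\sigma_n^2+\langle e,e\rangle,\qquad \Sigma=P_{\mathcal V}^\perp-\frac{ee^\top}{n\mathsf T}.$$

**Lemma B.1.** *Up to a factor free of the parameters, the likelihood of the transcript is*
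$$L(\beta,\sigma_n^2)=\sigma_n^{-d}\,\mathsf T^{-(n-d)/2}\exp\{-\|P_{\mathcal U}(y-X\beta)\|^2/(2\sigma_n^2)\}.$$
*Given the parameters and the transcript, the rows of $\tilde X=P_{\mathcal U}^\perp XP_{\mathcal V}^\perp$, in an orthonormal basis of $\mathcal U^\perp$, are i.i.d. $N(0,\Sigma/n)$.*

*Proof.* Take a reference measure under which $y$ is standard normal and independent of $X$. The density of (1) relative to this measure is proportional to $\sigma_n^{-n}\exp\{-\|y-X\beta\|^2/(2\sigma_n^2)\}$.

Under the reference measure, each answer is linear in $X$ given the past. By induction, $\tilde X$ has conditionally i.i.d. $N(0,1/n)$ entries on $\mathcal U^\perp\times\mathcal V^\perp$. Moreover,
$$\|y-X\beta\|^2=\|P_{\mathcal U}(y-X\beta)\|^2+\|\tilde Xe\|^2,$$
and the first term is determined by $\beta$ and the transcript. Integrating over $\tilde X$ gives $L$. Each row of $\tilde X$ has tilted precision $nI+ee^\top/\sigma_n^2$ on $\mathcal V^\perp$, whose inverse is $\Sigma/n$. ∎

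### B.3 Two Auxiliary Vectors

We add $O(t+\ell)$ queries to the algorithm, where $t$ and $\ell$ are fixed integers.

Write $A\approx A'$ if $P(|A-A'|\le\varepsilon_{t,\ell})\to1$ as $n\to\infty$, for constants satisfying $\lim_\ell\limsup_t\varepsilon_{t,\ell}=0$. For vectors we use the norm $\|\cdot\|/\sqrt n$, and for laws we use $W_2$. Let
$$\omega=\frac{4\delta E\{Z-\lambda\eta(Z)\}^2}{1-\kappa},$$
and let $Y\sim N(0,\omega)$ be independent of $(B,Z)$.

**Lemma B.2.** *With $O(t+\ell)$ products one can compute $z,\zeta\in\mathbb R^p$ such that the empirical law of $(\beta,z,\zeta)$ is $\approx$ the law of $(B,Z,Y)$. Moreover, the vectors $m=\eta(z)$ and $\mu=2(z-\lambda m)+\eta'(z)\zeta$ satisfy $\langle\mu,\mu\rangle\approx\omega$ and*
$$n^{-1}\|X\mu+\alpha(y-Xm)/\sigma^2\|^2\approx(1-b)^2(\omega+4\lambda^2T).\tag{11}$$

*Proof.* Run Bayes AMP, and set $z=z^t$ and $r=r^t$. By (7), $m\approx m^t$ and $r\approx r^{t-1}$. Hence
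$$y-Xm\approx(1-b)r=\sigma^2r/T.$$
Starting from $\mu^0=2(z-\lambda m)$ and $\rho^{-1}=0$, compute
$$\rho^i=-X\mu^i+c_ir+b'\rho^{i-1},\qquad\zeta^i=\mu^i+X^\top\rho^i,\qquad\mu^{i+1}=\mu^0+\eta'(z)\zeta^i,$$
where $c_i$ and $b'$ are the coefficients prescribed by Lemma F.1.

That lemma applies after clipping $\zeta^i$ in the last update. Since $\eta'$ and $\|X\|_{\rm op}$ are bounded, induction on $i$ lets us send the clipping level to infinity.

Now let $t\to\infty$, and suppose that the limits of the earlier $\zeta$'s are independent of $(B,Z)$. Then $\langle\mu^i,\beta-m^t\rangle\approx0$ by (5). Lemma F.1 gives $\langle\rho^i,r\rangle\approx0$ and $\langle\zeta^i,z-\beta\rangle\approx0$. The limits of the $\zeta$'s and of $z-\beta$ are jointly Gaussian and independent of $B$, so the independence extends to $\zeta^i$.

It follows that $b'\to b$ and $c_i\to2(\delta-\lambda b)$. The vectors $\mu^i$ and $\rho^i$ have a common limiting squared norm $\omega_i$ with respect to $\langle\cdot,\cdot\rangle$, and $\omega_i$ is also the variance of the limit of $\zeta^i$. These numbers satisfy $\omega_{i+1}=\omega_0+\kappa\omega_i$, so $\omega_i\to\omega$. The same recursion multiplies the limit of $\|\rho^i-\rho^{i-1}\|^2/n$ by $\kappa$ at each step.

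Take $\zeta=\zeta^{\ell-1}$, so that $\mu=\mu^\ell$. Then $X\mu\approx-(1-b)\rho^\ell+2(\delta-\lambda b)r$. The definition of $\alpha$ gives
$$X\mu+\alpha r/T\approx-(1-b)(\rho^\ell+2\lambda r),$$
which proves (11). ∎

We also query $m$ and $\mu$, so that $m,\mu\in\mathcal V$. The next result says that the remaining queries find nothing correlated with what $z$ leaves unexplained. It is proved in Section C.

**Proposition B.3.** *Let $\mathcal S\subset\mathbb R^p$ be a subspace of dimension $o(n)$, and let $w\in[-1,1]^p$. Suppose that both are determined by the transcript. Let $\phi(x,z)$ be Lipschitz in $x$, uniformly in $z$, with $\int\phi(x,z)\,\pi_T(dx\mid z)=0$ for every $z$. Then $P_{\mathcal S}\{w\,\phi(\beta,z)\}\approx0$.*

### B.4 The Information Inequality

Define
$$F(x,z,\zeta)=\gamma(x)+(z-x)+\Gamma(x,z)\zeta/T.$$
We write $F$ both for the vector with entries $F(\beta_j,z_j,\zeta_j)$ and, inside scalar expectations, for $F(B,Z,Y)$. By (9),
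$$E[F\mid Z,Y]=2\{Z-\lambda\eta(Z)\}+\eta'(Z)Y,$$
which is the function that defines $\mu$.

Condition on the transcript, so that $z$ and $\zeta$ are constants. Apply Lemma F.2 to the posterior of $(\theta,\beta)$ and the field $\mathbf F=(1,F)$, and let $W$ be the resulting variable. The integrations by parts are valid because the prior has Gaussian tails, $L$ is bounded, and the derivatives of $F$ and $\log L$ grow polynomially.

Since $\hat h^2$ is constant given the transcript, the Cauchy–Schwarz inequality gives
$$E(\hat h^2-h_n^2)^2\cdot EW^2\ \ge\ \big(E\,\mathbf F^\top\nabla h_n^2\big)^2.\tag{12}$$

We evaluate $EW^2/n$ using Lemma F.2. For fixed $t$ and $\ell$, each normalized quantity below is bounded by a polynomial in $\|X\|_{\rm op}$, $\|\beta\|/\sqrt n$ and $\|\epsilon\|/\sqrt n$. The relations $\approx$ therefore pass to expectations.

**The prior and the Jacobian.** The density of $\theta$ contributes $O(n^{-1/2})$. The remaining prior terms and the Jacobian term contribute
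$$\frac1n\sum_j\big\{\Lambda''(\theta)-2g'F_j-(\psi'+\theta g'')F_j^2+(\partial_xF_j)^2\big\}\ \approx\ \delta E(g+\mathcal LF)^2-\frac{\delta EF^2}T.$$
Here we used Lemma B.2, and then Lemma F.2 in one dimension.

The definitions of $g$, $\gamma$ and $\Gamma$ give
$$T(g+\mathcal LF)=2(1-\lambda)B\xi+(\xi^2-T)-YH.$$
The three summands are orthogonal. The contribution is therefore
$$\frac{4(1-\lambda)^2s}T+2\delta+\frac{b\omega}T-\frac{\delta EF^2}T.\tag{13}$$

**The likelihood.** Differentiate $-n^{-1}\log L$ twice along the line $(\beta+xF,\sigma_n^2+x\alpha)$, with $F$ held fixed. The result is
$$\frac{\|P_{\mathcal U}\{XF+\alpha(y-X\beta)/\sigma_n^2\}\|^2}{n\sigma_n^2}+\frac{n-d}n\bigg\{\frac{\|P_{\mathcal V}^\perp F\|^2}{n\mathsf T}-\frac{(\alpha+2\langle e,F\rangle)^2}{2\mathsf T^2}\bigg\}-\frac{d\alpha^2}{2n\sigma_n^4}.\tag{14}$$

Apply Proposition B.3 with $\mathcal S=\mathcal V+X^\top\mathcal U$. It gives
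$$P_{\mathcal S}(\beta-m)\approx0,\qquad P_{\mathcal S}(F-\mu)\approx0.$$
For the summand $\zeta\{\Gamma/T-\eta'(z)\}$ of $F-\mu$, we first truncate $\zeta$. The remainder is negligible as the truncation level grows, by Lemma B.2 and the boundedness of the second factor.

We have $P_{\mathcal U}X=P_{\mathcal U}XP_{\mathcal S}$. Also $m,\mu\in\mathcal V$ and $y,Xm,X\mu\in\mathcal U$. Consequently,
$$P_{\mathcal U}XF\approx X\mu,\qquad P_{\mathcal U}(y-X\beta)\approx y-Xm,\qquad P_{\mathcal V}^\perp F\approx F-\mu,\qquad e\approx\beta-m.$$
In particular, $\mathsf T\approx T$ and $\|P_{\mathcal V}^\perp F\|^2/n\approx\delta EF^2-\omega$.

The identity $E\mathcal LH=0$ gives $\delta E[H\psi(B)]=b-\delta$. Thus $\delta E[HF]=T(\delta-2\lambda b)$, and $\alpha+2\langle e,F\rangle\approx-2\lambda T$. By (11) and (5), expression (14) is
$$\approx\ \frac{(1-b)\omega+4\lambda^2\sigma^2}T+\frac{\delta EF^2-\omega}T-2\lambda^2.\tag{15}$$

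In the sum of (13) and (15), the terms involving $\omega$ and $EF^2$ cancel. Hence $EW^2/n\to J$ as $n$, $t$ and $\ell$ tend to infinity in that order.

**The target.** Since $E[B\psi(B)]=-1$, we have $\delta E[BF]=2(1-\lambda)s+\delta T$. Using $T(1-2b)=2\sigma^2-T$, we obtain
$$\mathbf F^\top\nabla h_n^2=\frac{2(1-h_n^2)\langle\beta,F\rangle-h_n^2\alpha}{v_n}\approx\frac{TJ}v.$$

The added queries do not change the risk of $\hat h^2$. So (12) bounds the left side of (10) below by $T^2J/v^2$, which equals $V(T)$ by (6). ∎

## C Proof of Proposition B.3

We compare the transcript with one that observes $\beta$ only through additive Gaussian noise.

### C.1 The Information in One Step

Let $\mathsf T_i$ be the value of $\mathsf T$ after step $i$, and set $\mathsf T_{-1}=\infty$. The parameters and the query determine $\mathsf T_i$ before the answer is given. Conditionally on the parameters and the past, Lemma B.1 and Gaussian regression describe the new observations as follows.

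First, step 0 reveals $y/\sqrt n$, and a right step reveals $P_{\mathcal U}^\perp Xq$. This vector is centered isotropic normal in dimension $n-o(n)$, with variance $\varsigma_i/n$ per coordinate. Here $\varsigma_0=\mathsf T_0$ and $\varsigma_i=\mathsf T_i/\mathsf T_{i-1}$ for $i\ge1$. Write its norm as $\chi_i\sqrt{\varsigma_i}$, so that $E(\chi_i-1)^2=o(1)$ uniformly in $i$. A left step has no such vector, and we set $\chi_i=\varsigma_i=1$.

Second, with the updated $\mathcal V$, $e$ and $\Sigma$, the step reveals
$$\sqrt n\,P_{\mathcal V}^\perp X^\top u\sim N(c_i\chi_ie,\ \Sigma),\qquad c_i^2=\frac1{\mathsf T_i}-\frac1{\mathsf T_{i-1}}.\tag{16}$$
Explicitly, $c_0=\mathsf T_0^{-1/2}$. At a right step $c_i=-q^\top\beta/\sqrt{n\mathsf T_i\mathsf T_{i-1}}$, and at a left step $c_i=0$. The key fact is that the signal strengths $c_i^2$ telescope.

### C.2 A Comparison Experiment

Since $\kappa<1$, every $T'<T$ close to $T$ satisfies $\Phi(T')>T'$. Fix such a $T'$. We build an enlarged *record* from the transcript.

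After query $i$ is chosen, announce "stop" and end the process if $\mathsf T_i<T'$. Otherwise announce $\hat c_i$ and $\log\hat\varsigma_i$, obtained by rounding $c_i$ and $\log\varsigma_i$ toward zero to multiples of $n^{-1/2}$. Then record the first vector of the step, together with
$$o_i=\sqrt n\,P_{\mathcal V}^\perp X^\top u+P_{\mathcal V}(\hat c_i\beta+G_i),$$
where the $G_i$ are independent standard normal vectors.

By (16), $\sum\hat c_i^2\le1/T'$. At the end, append one more observation $o=\hat c\beta+G$, with $\hat c\ge0$ chosen to bring this sum to exactly $1/T'$. Define $\tilde z=T'\sum\hat c_io_i$, including the last observation. If no stop occurs, the record determines the whole transcript.

Define a second law $Q$ as follows.

- The seed and $\theta$ have their original laws, and $\beta\sim\pi^{\otimes p}$ independently.
- Announcements are drawn independently of the parameters. "Stop" has probability $1/2$. The pair $(a,a')/\sqrt n$, for integers $a,a'$, has probability proportional to $e^{-|a|-|a'|}$. It is replaced by "stop" if it would make $\sum\hat c_i^2>1/T'$.
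- Queries follow the same rules as before. The first vector of step $i$ has variance $\hat\varsigma_i/n$, and $o_i\sim N(\hat c_i\beta,I)$.

We claim that $\mathrm{KL}(P\|Q)=o(n)$, and use the chain rule. The priors contribute $O(nE\theta^2)=o(n)$.

Under $P$, each announcement is determined by the parameters and the past. The announcements therefore contribute at most
$$E\sum_i\big(C+\sqrt n|c_i|+\sqrt n|\log\varsigma_i|\big)=O\big(k+\sqrt{n(k+1)}\big).$$
Here we used Cauchy–Schwarz and the telescoping of $c_i^2$ and $\log\varsigma_i$.

Each first vector contributes $O(1)$, because $|\log(\varsigma_i/\hat\varsigma_i)|\le n^{-1/2}$. Each $o_i$ contributes at most the expectation of
$$\tfrac12(c_i\chi_i-\hat c_i)^2\|\beta\|^2+\tfrac12\log(\mathsf T_0/\sigma_n^2).$$
Given the parameters and the past, $E(c_i\chi_i-\hat c_i)^2\le2/n+o(1)c_i^2$. These terms thus sum to $O(k)+o(n)$, which proves the claim.

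For any event $A$,
$$P(A)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(A))}.$$
Hence events of exponentially small $Q$-probability have vanishing $P$-probability.

### C.3 Conclusion

Under $Q$, the likelihood of $\beta$ is proportional to $\exp\{(\tilde z^\top\beta-\|\beta\|^2/2)/T'\}$. Given the record, the $\beta_j$ are therefore independent with laws $\pi_{T'}(\cdot\mid\tilde z_j)$.

Moreover, $\tilde z-\beta\sim N(0,T'I)$ independently of $\beta$. This follows by computing its characteristic function step by step, since each $\hat c_i$ precedes $o_i$ and $\sum\hat c_i^2$ is constant.

Let a subspace $\mathcal S$ of dimension $o(n)$ and uniformly Lipschitz functions $\phi_j$ be determined by the record. A net argument for sub-Gaussian vectors under $Q$, followed by the transfer to $P$, gives
$$\Big\|P_{\mathcal S}\Big(\phi_j(\beta_j)-\int\phi_j\,d\pi_{T'}(\cdot\mid\tilde z_j)\Big)_{j\le p}\Big\|=o_P(\sqrt n).\tag{17}$$
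Put $\tilde m=\eta_{T'}(\tilde z)$. Bernstein's inequality under $Q$ similarly gives, in $P$-probability,
$$\langle\tilde m,\tilde m\rangle\to v-\Phi(T'),\qquad\|\beta-\tilde m\|^2/n\to\Phi(T')-\sigma^2.$$

Apply (17) to the identity function and the span of all chosen right queries, including an unanswered one. The projection of $\beta$ on this span has norm at most $\|\tilde m\|+o_P(\sqrt n)$. The last value of $\mathsf T_i$ is therefore at least $\Phi(T')-o_P(1)$. Since $\Phi(T')>T'$, a stop has vanishing probability.

We may now apply (17) to the span of $m-\tilde m$. It gives
$$\|m-\tilde m\|^2/n=\big(\|\beta-m\|^2-\|\beta-\tilde m\|^2\big)/n+o_P(1)\approx T-\Phi(T').$$
By (8) and $\eta'\ge C^{-1}$, it follows that $\|z-\tilde z\|^2/n\le C(T-T')$, up to a term $\approx0$.

Finally, take $\phi_j=w_j\phi(\cdot,z_j)$ in (17). By (8), the vector of centering terms has squared norm at most $Cn(T-T')$, with the same kind of error. Letting $T'\uparrow T$ proves the proposition. ∎

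## D Proof of Theorem 4.1(ii)

Assume first that $\kappa<1$. Fix $t\ge1$ and the cutoff. By a diagonal argument, it suffices to bound the risk along parameter sequences with $W_2(\pi_\beta,\pi)\to0$ and $\sigma_n^2\to\sigma^2$.

Write $r,z,m$ for the iterates at time $t$. Let $D_i=\operatorname{diag}\,\eta_{(i-1)}'(z^{i-1})$, so that $b_i=\tau(D_i)$.

### D.1 Differentiating the Iteration

The matrix $\bar X=[X,\ \epsilon/(\sigma_n\sqrt n)]$ has i.i.d. $N(0,1/n)$ entries. For a number $\lambda_n\in[0,1]$, define
$$f=\beta+z-\lambda_n(\beta+m),\qquad\bar f=(f,-\lambda_n\sigma_n\sqrt n),\qquad\mathbf F(\bar X)=r\bar f^\top/n.$$

The Jacobian of $\mathbf F$ factors as $\mathcal I\mathcal J$. The map $\mathcal J$ sends a perturbation of $\bar X$ to $(\dot r,\dot f)$, and
$$\mathcal I(\rho,\mu)=\{\rho\bar f^\top+r(\mu,0)^\top\}/n.$$
Put $M=\mathcal J\mathcal I$, a matrix of size $n+p$. Lemma F.2 gives
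$$-W=r^\top\bar X\bar f-\operatorname{tr}M,\qquad EW^2/n=E\{\langle r,r\rangle\langle\bar f,\bar f\rangle+\tau(M^2)\}.\tag{18}$$

Differentiate (2) in the direction $\mathcal I(\rho,\mu)$, keeping $\beta$ fixed. Omit the terms that are rank-one functions of $(\rho,\mu)$, including those containing $\dot b_i$. This changes $M$ by a matrix of bounded rank and norm $O_*(1)$, so it changes both traces by $O_*(1)$. What remains is
$$\dot r^i=a_i\rho-XD_i\dot z^{i-1}+b_i\dot r^{i-1},\qquad\dot z^i=c_i\mu+X^\top\dot r^i+D_i\dot z^{i-1},$$
$$\dot f=\dot z^t-\lambda_nD_t\dot z^{t-1},$$
where $a_i=\langle f,\beta-m^i\rangle-\lambda_n\sigma_n^2$ and $c_i=\langle r,r^i\rangle$.

Let $w_L^i=(-XD_iX^\top)\cdots(-XD_{i-L+1}X^\top)$, with $w_0^i=I$. In terms of the centered products $[\![\cdot]\!]$ of Lemma F.3, the solution is
$$\begin{aligned}\dot r^i&=\sum_{L\le i}a_{i-L}[\![w_L^i]\!]\rho-\sum_{L<i}c_{i-L-1}[\![w_L^iX]\!]D_{i-L}\mu,\\ \dot z^i&=c_i\mu+\sum_{L\le i}a_{i-L}[\![X^\top w_L^i]\!]\rho-\sum_{L<i}c_{i-L-1}[\![X^\top w_L^iX]\!]D_{i-L}\mu.\end{aligned}\tag{19}$$
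To verify (19) by induction, split each centered product according to whether its first pair of letters is contracted.

### D.2 The Error as a Divergence

By Lemma F.3, only the terms of (19) with no letter $X$ or $X^\top$ contribute more than $O_*(1)$ to the trace. Thus
$$\operatorname{tr}M=na_t+pc_t-n\lambda_nb_tc_{t-1}+O_*(1).$$
Substitute this into (18), and use $X^\top r=z-m$ and $Xm-b_tr^{t-1}=y-r$. We obtain
$$n\{(\hat s-s_n)-\lambda_n(\hat v-v_n)\}=-W+O_*(1).\tag{20}$$

Meyer's inequality (Nualart, 2006, Section 1.5) bounds $\|W\|_{L^4}$ by an absolute constant times the $L^4$ norm of $\sqrt n\|\mathbf F\|_{\rm F}+\|\nabla\mathbf F\|_{\rm F}$. Both summands are $O_*(\sqrt n)$, because $\nabla\mathbf F$ has rank at most $n+p$ and norm $O_*(1)$.

Comparing $\lambda_n=0$ and $\lambda_n=1$ in (20) gives $E(\hat v-v_n)^4=O(n^{-2})$. So $|\hat v-v|>\varepsilon$ has probability $o(1/n)$ for each $\varepsilon>0$.

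Now take $\lambda_n=h_n^2\to\lambda$. The left side of (20) becomes $n\hat v(\hat s/\hat v-h_n^2)$. Therefore
$$\limsup_n\ nE(\hat h^2-h_n^2)^2\le v^{-2}\limsup_n\ EW^2/n.\tag{21}$$

### D.3 The Variance

By (19) and Lemma F.3, up to an error $O_*(1/n)$, the quantity $\tau(M^2)$ equals $\tau\{(c_tI-\lambda_nc_{t-1}D_t)^2\}$ plus a sum over $L\le t$. Each $L$ contributes a bounded number of terms. Each term has $L$ factors $\tau(D_iD_j)$, whose indices come from two runs of $L$ consecutive integers, and a bounded number of other factors.

We take three limits in turn.

First let $n\to\infty$. All factors converge by Lemma F.1. They are $O_*(1)$, so the expectations of their products converge as well.

Next remove the cutoff. The Gaussian likelihood is a decreasing function of $(z-x)^2$, so
$$\int(z-x)^2\,\pi_{T_i}(dx\mid z)\le\int(z-x)^2\,\pi(dx).$$
Hence $|\eta_{T_i}(z)|\le C(1+|z|)$ and $0\le\eta_{T_i}'(z)\le C(1+z^2)$. The fourth moment of $\pi$ permits dominated convergence, and the limits become those described by (7).

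Finally let $t\to\infty$. The limit of $\tau(D_iD_j)$ is at most $\{\Phi'(T_{i-1})\Phi'(T_{j-1})\}^{1/2}$, and $\Phi'(T_i)\to\kappa<1$. The $L$th summand is therefore at most $C\bar\kappa^L$ in absolute value for some $\bar\kappa<1$, uniformly in $t$. For indices within a fixed distance of $t$, (5) and (7) give
$$a_i\to a:=T(b-\lambda),\qquad c_i\to T,\qquad\tau(D_i)\to b,\qquad\tau(D_iD_j)\to\kappa.$$
Summing the contributions of the four blocks of $M$ yields
$$\tau(M^2)\to T^2(\delta-2\lambda b+\lambda^2\kappa)+\sum_{L\ge0}\kappa^L\big\{a^2-2aT(b-\lambda\kappa)+T^2(b-\lambda\kappa)^2\big\}.$$
The expression in braces equals $\lambda^2T^2(1-\kappa)^2$. The limit is therefore $T^2(\delta-2\lambda b+\lambda^2)$.

Also, by (5),
$$\langle r,r\rangle\langle\bar f,\bar f\rangle\to T\{4s+\delta T-2\lambda(4s-bT)+\lambda^2(4s-3bT+\sigma^2)\}.$$
The two limits sum to $4s(1-\lambda)T+2(\delta-\lambda^2)T^2=v^2V(T)$. Together with (21), this proves the claim when $\kappa<1$, since $k_n\to\infty$ allows any fixed $t$.

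### D.4 The Borderline Case

If $\kappa=1$, retain a fraction $\gamma<1$ of the individuals and rescale the design. Heritability is unchanged, $\delta$ becomes $\delta/\gamma$, and $\Phi(\cdot)$ becomes $\Phi(\cdot/\gamma)$.

The new fixed points are the numbers $\gamma S$ with $\Phi(S)/S=\gamma$. Such a point has slope one exactly when $S$ is a critical point of $\Phi(S)/S$. By Sard's theorem, we can let $\gamma\uparrow1$ through values for which this never happens.

The largest solution $S$ is at least $T_*$, and its limit points are fixed points of $\Phi$. Hence $S\to T_*$, and the resulting risk bounds converge to $V(T_*)$. ∎

## E Proof of Theorem 4.2

### E.1 The Unrestricted Lower Bound

Choose deterministic vectors $\beta^0$ with $W_2(\pi_{\beta^0},\pi)\to0$. Let $G$ be a standard normal vector, and set
$$\beta=(1+\theta_1)\beta^0+\sqrt{n\theta_2/p}\ G,\qquad\sigma_n^2=\sigma^2+\theta_3-\theta_2.$$
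Give $\theta$ a fixed smooth prior with finite Fisher information, supported in a small box near zero on which $\theta_2>0$. For a small enough box, the parameters lie in $\Theta_n(\nu)$ except with exponentially small probability.

Given $X$ and $\theta$, the response is normal with mean $(1+\theta_1)X\beta^0$ and covariance
$$(\sigma^2+\theta_3)I+\theta_2\{(n/p)XX^\top-I\}.$$
As $n\to\infty$ and the box then shrinks, the Fisher information divided by $n$ tends to
$$\operatorname{diag}\{s/\sigma^2,\ 1/(2\delta\sigma^4),\ 1/(2\sigma^4)\}.$$

Put $s^0=\langle\beta^0,\beta^0\rangle$. In mean square, $h_n^2$ differs by $O(\theta_2/n)$ from
$$\frac{(1+\theta_1)^2s^0+\theta_2}{(1+\theta_1)^2s^0+\sigma^2+\theta_3}.$$
The gradient of this function tends to $(2s(1-h^2),\,1,\,-h^2)/v$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the quadratic form of the mean gradient in the inverse of the total information. In the limit, it gives
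$$\underline{\mathcal R}(\infty)\ge\frac{4s\sigma^2(1-h^2)^2+2\delta\sigma^4+2h^4\sigma^4}{v^2}=V(\sigma^2).$$
The second inequality in (i) holds because $V(T)/T^2$ is nonincreasing and $\sigma^2\le T_*\le v$. ∎

### E.2 The Restricted Risk in the Sparse Example

Now $v=1$ and $s=h^2$. Fix $T\in(s/c,1)$. Given $B=A$, the posterior odds of $A$ against zero equal
$$\frac{\varkappa}{\delta-\varkappa}\exp\Big(\frac{A^2}{2T}+\frac{A\xi}T\Big)=\delta^{-1+s/(cT)+o_P(1)}\to0.$$
It follows that
$$\Phi(T)=\sigma^2+sE[1-\eta_T(Z)/A\mid B=A]\to1>T.$$
Thus $T_*\to1$, and $V(T_*)/(2\delta)\to1$.

### E.3 The Risk of Exhaustive Search

Use (4) with $j=\lfloor\varkappa n\rfloor$. Fix $K$ so large that $(1-2/K)\log(1/\sigma^2)>c$. We may assume that $K$ divides $n$.

As in Section D, consider parameter sequences that converge to the reference point. Below, $o(1)$ refers to the limit $n\to\infty$ followed by $\delta\to\infty$, and constants do not depend on $\delta$.

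**Support recovery.** There is a set $S_0$ of size $j$ such that $\beta^0=A\mathbf 1_{S_0}$ satisfies $\|\beta-\beta^0\|^2/n\to0$.

Work with the $N=(1-2/K)n$ training rows. Let $\mathrm{RSS}(S)$ be the residual sum of squares of $X\beta^0+\epsilon$ on the columns in $S$. This response is within $o_P(\sqrt n)$ of $y$. So, with probability tending to one, the selected set satisfies
$$\mathrm{RSS}(\hat S)\le N\sigma^2(1+o(1)).$$

Consider a set $S$ of size $j$ with $|S\setminus S_0|=xj$. Since $\varkappa\to0$, the squared smallest singular value of $[X_{S_0},\ \epsilon/(\sigma_n\sqrt n)]$ is $(N/n)(1-o(1))$. Simultaneously for all such $S$, this gives
$$\mathrm{RSS}(S\cap S_0)\ge N(\sigma^2+xs)(1-o(1)).$$

The columns in $S\setminus S_0$ are independent of $(X_{S_0},\epsilon)$. Hence $\mathrm{RSS}(S)/\mathrm{RSS}(S\cap S_0)$ has the Beta law with parameters $a=(N-j)/2$ and $a'=xj/2$.

Fix $x_0>0$ and let $x\ge x_0$. This Beta law gives $[0,w]$ probability at most $w^a/\{a\,\mathrm B(a,a')\}=w^ae^{o(1)n}$. The number of sets $S$ with a given $x$ is at most
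$$2^j\binom p{xj}\le\exp\{n(xc/2+o(1))\}.$$
On the preceding events, the probability of selecting one of them is therefore at most
$$\exp\Big[\frac n2\Big\{xc-(1-2/K)\log(1+xs/\sigma^2)+o(1)\Big\}\Big].$$

By concavity, $\log(1+xs/\sigma^2)\ge x\log(1/\sigma^2)$. The exponent is thus negative, uniformly over $x\ge x_0$, and we may sum over the at most $j$ values of $x$. Since $x_0$ is arbitrary, the error $e^{ab}=\beta-\hat\beta^{ab}$ satisfies
$$\langle e^{ab},e^{ab}\rangle\le C,\qquad E\langle e^{ab},e^{ab}\rangle=o(1).\tag{22}$$

**Variance.** The first vector in the $(a,b)$ summand of (4) equals $\beta+K(U_a+U_a')$, where
$$U_a=X_a^\top\epsilon_a,\qquad U_a'=(X_a^\top X_a-I/K)e^{ab}.$$
Given the training folds, these vectors are centered and independent of their counterparts for fold $b$. The covariance of $U_a$ is $\sigma_n^2I/K$. The covariance of $U_a'$ has norm at most $2\langle e^{ab},e^{ab}\rangle/K$.

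Expand $\check s-s_n$. Each term that contains $\beta$ has second moment at most $C/n$. By (22), each quadratic term that contains a primed vector has second moment $o(1)\delta/n$. The remaining terms sum to
$$\frac K{K-1}\sum_{a\ne b}\langle U_a,U_b\rangle,\qquad\text{which has variance}\qquad\frac K{K-1}\cdot\frac{2p\sigma_n^4}{n^2}.$$

The denominator $\langle y,y\rangle$ has variance at most $C/n$ and concentrates exponentially around $v_n\to1$. Therefore
$$\frac{\overline{\mathcal R}(\infty)}{2\delta}\le\frac K{K-1}(1-h^2)^2+o(1).$$
Let $K\to\infty$. Part (i) and Section E.2 supply the matching lower bound. ∎

## F Auxiliary Lemmas

The first lemma is the state evolution theorem of Bayati and Montanari (2011). We use its form with memory (Celentano et al., 2020, Appendix B). See Berthier et al. (2020) for the treatment of singular covariances.

**Lemma F.1.** *In model (1), suppose that $W_2(\pi_\beta,\pi)\to0$ and $\sigma_n^2\to\sigma^2$. Generate finitely many vectors*
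$$\mathsf w^i=Xf^i-\sum_j\delta E\Big[\frac{\partial f^i}{\partial\xi^j}\Big]g^j,\qquad\xi^j=X^\top g^j-\sum_iE\Big[\frac{\partial g^j}{\partial\mathsf w^i}\Big]f^i.$$
*Each $f^i$ is a coordinatewise Lipschitz function of $\beta$ and the earlier $\xi$'s. Each $g^j$ is such a function of $\epsilon$ and the earlier $\mathsf w$'s. Expectations refer to the following scalar limits.*

*The empirical laws of $(\beta,\xi^1,\xi^2,\dots)$ and $(\epsilon,\mathsf w^1,\mathsf w^2,\dots)$ converge in $W_2$, in probability. The limiting $\xi$'s and $\mathsf w$'s are centered Gaussian families, independent of the signal and of the noise respectively, with*
$$E\xi^j\xi^{j'}=Eg^jg^{j'},\qquad E\,\mathsf w^i\mathsf w^{i'}=\delta Ef^if^{i'}.$$
*The coefficients may be replaced by consistent estimates.*

**Lemma F.2.** *Let $e^{\mathsf l}$ be a smooth density and $\mathbf F$ a smooth vector field, with enough decay to integrate by parts. Put $W=\operatorname{div}\mathbf F+\mathbf F^\top\nabla\mathsf l$. Then*
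$$E[\phi W]=-E[\mathbf F^\top\nabla\phi],\qquad EW^2=E\big[\operatorname{tr}\{(\nabla\mathbf F)^2\}-\mathbf F^\top(\nabla^2\mathsf l)\,\mathbf F\big].$$

*Proof.* The first identity is integration by parts. Apply it with $\phi=W$, and note that
$$\partial_iW=\operatorname{div}(\partial_i\mathbf F)+(\partial_i\mathbf F)^\top\nabla\mathsf l+\{(\nabla^2\mathsf l)\mathbf F\}_i.$$
Then apply it again to the field $\partial_i\mathbf F$ with $\phi=\mathbf F_i$, and sum over $i$. ∎

A *word* is a product $w=A_0Y_1A_1\cdots Y_lA_l$ whose letters $Y_i$ alternate between $X$ and $X^\top$. Each $A_i$ is either $\pm I_n$ or a bounded $p\times p$ diagonal matrix. To *contract* an adjacent pair of letters is to replace $Y_iA_iY_{i+1}$ by $\tau(A_i)I$. The centered product is
$$[\![w]\!]=\sum_{\mathcal P}(-1)^{|\mathcal P|}w_{\mathcal P},$$
where $\mathcal P$ runs over sets of disjoint adjacent pairs, and $w_{\mathcal P}$ is $w$ with those pairs contracted. These are the Wick products of free probability (Mingo and Speicher, 2017).

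**Lemma F.3.** *Let $w$ and $w'$ be words with $l$ and $l'$ letters, such that $ww'$ is square. Suppose that their diagonal factors are functions of $\epsilon$ and of a bounded number of adaptive products with $X$ or $X^\top$. Then*
$$\tau([\![w]\!]\,[\![w']\!])=\mathbf 1\{l=l'\}\prod_{i=0}^l\tau(A_iA_{l-i}')+O_*(1/n).$$

*Proof.* Given $\epsilon$ and the products, the unqueried block of $X$ is still Gaussian. Resample the queried part independently. The new matrix has the law of $X$ and is independent of the diagonal factors. It differs from $X$ by a matrix of bounded rank and norm $O_*(1)$, so traces change by $O_*(1)$. We may therefore regard the diagonal factors as deterministic.

The gradient in $X$ of the trace of a word has Frobenius norm $O_*(\sqrt n)$. By the Gaussian $L^q$ Poincaré inequality, the trace is within $O_*(1)$ of its mean.

Wick's formula writes this mean as a sum over pairings of the letters. A noncrossing pairing of $2j$ letters leaves $j+1$ free indices. It contributes $n$ times the product of the corresponding normalized traces. Every other pairing leaves at most $j$ free indices and contributes $O(1)$.

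Contracting a set of adjacent pairs selects exactly the noncrossing pairings that contain those pairs, and leaves their values unchanged. By inclusion–exclusion, only pairings with no adjacent pair inside either word survive.

A noncrossing pairing with any pair inside a word has an adjacent pair inside that word. So a surviving pairing must match the letters of $w$ to those of $w'$ in reverse order. This requires $l=l'$ and gives the stated product. ∎
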